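# Which logistic models can hold on every missing pattern?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern-by-pattern (P-b-P) logistic regression uses one coefficient vector per missing pattern. With Missing Completely At Random (MCAR) data, it is known to be misspecified for independent light-tailed inputs, and well specified under linear discriminant analysis (LDA). We ask which arrays of coefficients are exactly right for some distribution, and answer the question for all slopes outside finitely many hyperplanes. An array is realizable if and only if some strongly convex function is symmetric, on the coordinate subspace of each pattern, about half the slope of that pattern. The intercepts are unconstrained. With two inputs and nonzero coefficients, only LDA slopes occur. With more inputs, LDA is negligible: every array whose slopes shrink when inputs are removed is realizable, and so is every small perturbation of almost every LDA array. Hence MCAR imposes no equation on the $(d+2)2^{d-1}$ coefficients. In contrast, strongly log-concave classes leave at most $d^2$ free slopes.

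## 1 Introduction

A classifier that handles missing values issues a probability for every subset of inputs it may be shown. When missingness is uninformative, these probabilities should be conditional probabilities of a single distribution. P-b-P methods ignore this requirement and fit each pattern separately. This raises a basic question: when can a P-b-P logistic model be true?

**Omitted inputs** Marginalizing a logistic model usually breaks its form, and omitting an independent input pulls the fitted slopes towards zero (Gail et al., 1984; Neuhaus and Jewell, 1993). Guo and Geng (1995) study when coefficients are unchanged. Wang and Louis (2003) find the law of an independent random intercept under which a model and its marginal are both logistic, which handles two nested patterns. Dawid et al. (1995) study coherent ways of pooling the forecasts of two experts. Their logarithmic pools correspond to the case $d=2$ of our question.

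**Regression** Le Morvan et al. (2020) and Ayme et al. (2022) give conditions under which the regression function is linear on each pattern. Whenever this happens with square-integrable data, the normal equations express all slopes through one covariance matrix. Only $O(d^2)$ slopes are then free.

**Classification** Reyero Lobo et al. (2024, Proposition 4.1) consider independent unbounded inputs with exponential moments. They show that the logistic model cannot hold both on the complete pattern and on a pattern that hides a relevant input. They then turn to LDA, which is stable under marginalization. Muller et al. (2025) prove that P-b-P logistic regression is approximately correct for Gaussian inputs. Verchand and Montanari (2024) and Ray Choudhury et al. (2026) study estimation of the complete-data coefficients. We know of no description of the arrays that are exactly correct on all patterns at once.

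**Contributions** We characterize these arrays, for any family of patterns and generic slopes, by the existence of a convex function with prescribed symmetries (Section 3). Necessity follows from a Laplace transform identity. The main step is the converse, which builds a distribution from a convex function that need not be a Laplace transform. We then solve the case of two inputs, exhibit two open sets of realizable arrays, and show that strong log-concavity restores an $O(d^2)$ parametrization of the slopes (Section 4). All proofs are in the appendix.

## 2 Preliminaries on logistic models with missing values

**Missing patterns** Let $X\in\mathbb R^d$ be the input, $Y\in\{-1,1\}$ the label and $M\in\{0,1\}^d$ the missing pattern. We index a pattern $m$ by its set $S=\mathrm{obs}(m)$ of observed coordinates, and write $\mathcal S$ for the family of sets that occur with positive probability. We identify $\mathbb R^S$ with the subspace of vectors of $\mathbb R^d$ that vanish outside $S$.

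**Assumption 1 (MCAR).** $M$ is independent of $(X,Y)$.

Under Assumption 1, the Bayes probability on pattern $S$ is $\mathbb P(Y=1\mid X_S)$. The law of $M$ therefore matters only through $\mathcal S$.

**Assumption 2 (Non-degenerate inputs).** Both classes have positive probability, and in each class $X$ has an almost everywhere positive density on $\mathbb R^d$.

**Realizable arrays** An *array* consists of slopes $\beta=(\beta_S)_{S\in\mathcal S}$, with $\beta_S\in\mathbb R^S$, and intercepts $b=(b_S)_{S\in\mathcal S}$. Let $\sigma(s)=1/(1+e^{-s})$. The array is *realizable* if some law of $(X,Y)$ satisfies Assumption 2 and
$$
\mathbb P(Y=1\mid X_S)=\sigma\big(b_S+\langle\beta_S,X\rangle\big)\quad\text{a.s., for all }S\in\mathcal S.\tag{1}
$$
Some non-degeneracy is needed, since $X=0$ with balanced classes satisfies (1) for $b=0$ and any slopes.

**Example 2.1 (LDA).** If $X\mid Y=y\sim\mathcal N(\mu_y,\Sigma)$ with $\Sigma\succ0$, and $\delta=\mu_1-\mu_{-1}$, then (1) holds with $\beta_S=\Sigma_S^{-1}\delta_S$. We call these *LDA slopes*.

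## 3 Realizable logistic models

### 3.1 Potentials

Let $G_y(t)=\mathbb E[e^{\langle t,X\rangle}\mathbf 1_{Y=y}]\in(0,\infty]$. Equation (1) implies
$$
G_1(t)=e^{b_S}\,G_{-1}(t+\beta_S),\qquad t\in\mathbb R^S.\tag{2}
$$
So $G_{-1}(t)G_1(-t)$ is invariant under $t\mapsto\beta_S-t$ on $\mathbb R^S$. This is a multivariate form of the classical symmetry of log-likelihood ratios (see, e.g., Richardson and Urbanke, 2008). We keep from this function only its symmetries and its convexity.

**Definition 3.1 (Potential).** A *potential* for $\beta$ is a lower semicontinuous function $K:D\to\mathbb R$, on a compact convex set $D\subset\mathbb R^d$ containing $0$, such that $K-\|\cdot\|^2$ is convex and
$$
\beta_S-t\in D,\qquad K(\beta_S-t)=K(t),\qquad\text{for all }S\in\mathcal S,\ t\in D\cap\mathbb R^S .
$$

For LDA slopes, a multiple of $t^\top\Sigma t-\langle t,\delta\rangle$, restricted to a sublevel set containing $0$, is a potential.

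**Definition 3.2 (Resonance).** A word $S_1\cdots S_L$ with letters in $\mathcal S$ is *reduced* if consecutive letters differ. A *walk* of length $L$ is a reduced word together with points $t_0,\dots,t_L$ such that
$$t_{i-1}\in\mathbb R^{S_i},\qquad t_i=\beta_{S_i}-t_{i-1},\qquad 1\le i\le L.$$
The slopes are *non-resonant* if the lengths of walks are bounded.

**Lemma 3.3.** *Resonant slopes lie in a finite union of hyperplanes. Each has the form $\sum_{T\ni j}n_T\beta_{T,j}=0$, for a coordinate $j$ and integers $n_T$ that are not all zero.*

### 3.2 Characterization

Let $\Gamma(\beta)$ be the smallest closed subset of $\mathbb R^d\times[0,\infty)$ that contains $(0,0)$ and is stable under the two operations
$$
(t,a)\mapsto(\beta_S-t,\,a)\quad\text{for }S\in\mathcal S,\ t\in\mathbb R^S,
$$
$$
\big((t,a),(t',a')\big)\mapsto\Big(\frac{t+t'}2,\ \frac{a+a'}2+\frac{\|t-t'\|^2}4\Big).
$$

**Theorem 3.4 (Realizable arrays).** *For any family $\mathcal S$ and any non-resonant slopes $\beta$, the following are equivalent.*

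1. *$(\beta,b)$ is realizable for some $b$.*
2. *$(\beta,b)$ is realizable for every $b$.*
3. *$\beta$ has a potential.*
4. *$\Gamma(\beta)$ is bounded.*

*The implications $1\Rightarrow3\Leftrightarrow4$ hold for all slopes.*

Theorem 3.4 makes no moment assumption. Laplace transforms satisfy many inequalities besides convexity, yet for generic slopes none of them adds an obstruction. The implication $3\Rightarrow2$ is a special case of the following result.

**Proposition 3.5 (From a potential to a distribution).** *Let $K:D\to\mathbb R$ be a potential for $\beta$, and suppose that the walks contained in $D$ have bounded length. Then $(\beta,b)$ is realizable for every $b$. If moreover $K$ is bounded and $D$ contains the centered ball of radius $R$, the law can be chosen with $\mathbb E e^{R\|X\|}<\infty$.*

The proof starts from a Gaussian measure. For each point and each pattern $S$, it adds a partner with the opposite label, the same coordinates in $S$, and the mass that makes (1) exact. The partners need partners on the other patterns, and so on. The potential tells us where to place their unobserved coordinates so that the total mass stays finite.

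**Example 3.6 (Resonance matters).** Take $d=2$, all four patterns, and the naive Bayes slopes $\beta_{\{1\}}=(1,0)$, $\beta_{\{2\}}=(0,1)$, $\beta_{\{1,2\}}=(1,1)$. Equation (2) at $t=0$ and at $t=(-1,0)$ gives
$$e^{b_\emptyset}G_{-1}(0)=e^{b_{\{2\}}}G_{-1}(0,1),\qquad e^{b_{\{1\}}}G_{-1}(0)=e^{b_{\{1,2\}}}G_{-1}(0,1).$$
Hence $b_\emptyset+b_{\{1,2\}}=b_{\{1\}}+b_{\{2\}}$. Statement 1 of Theorem 3.4 holds for these LDA slopes, but statement 2 fails.

## 4 Logistic regression beyond LDA

### 4.1 Two inputs at a time

MCAR does impose inequalities between the slopes of neighboring patterns.

**Proposition 4.1 (Reciprocity).** *Let $i\ne j$ lie outside $S$, and suppose that $S\cup\{i\}$, $S\cup\{j\}$ and $T=S\cup\{i,j\}$ belong to $\mathcal S$. Set*
$$
u=\frac{\beta_{S\cup\{i\},i}}{\beta_{T,i}}-1,\qquad v=\frac{\beta_{S\cup\{j\},j}}{\beta_{T,j}}-1,
$$
*where the four coefficients are assumed nonzero. If the array is realizable, then*
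$$u=v=0\qquad\text{or}\qquad0<uv<1.$$
*For $d=2$, this condition holds if and only if the slopes are LDA slopes.*

Thus hiding $X_j$ multiplies the coefficient of $X_i$ by a factor above one exactly when hiding $X_i$ does so for $X_j$. The case $d=2$ suggests that all realizable slopes come from LDA. This is false for every $d\ge3$.

### 4.2 Attenuated slopes

From now on, $\mathcal S$ contains all subsets of $\{1,\dots,d\}$.

**Assumption 3 (Attenuation).** There are signs $s_1,\dots,s_d$ such that $0<s_j\beta_{S,j}<s_j\beta_{T,j}$ whenever $j\in S\subsetneq T$.

**Theorem 4.2 (Attenuated arrays are realizable).** *Under Assumption 3, $(\beta,b)$ is realizable for every $b$.*

No genericity is required. Since Assumption 3 defines a nonempty open set, realizable arrays have full dimension $(d+2)2^{d-1}$. LDA slopes depend on at most $d(d+3)/2$ parameters, so they form a null set among the $d2^{d-1}$ slopes when $d\ge3$. In this sense, logistic regression is far less constrained across patterns than linear regression.

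**Example 4.3.** For independent Gaussian inputs with variances $\sigma_i^2$ and nonzero complete-data coefficients $\beta_j^\star$, the approximation of Muller et al. (2025, Theorem 3.5) has slopes
$$\beta_{S,j}=\beta^\star_j\Big(1+\frac\pi8\sum_{i\notin S}\sigma_i^2(\beta_i^\star)^2\Big)^{-1/2},\qquad j\in S.$$
They satisfy Assumption 3. The approximation is therefore exact, on all patterns at once, for another input distribution.

### 4.3 Perturbations of LDA

The same freedom appears near almost every LDA model, attenuated or not, and it is compatible with exponential tails.

**Theorem 4.4 (LDA is interior).** *For Lebesgue-almost every $(\Sigma,\delta)$ and every $R>0$, the LDA slopes have a neighborhood with the following property. For all $\beta$ in it and all $b$, the array $(\beta,b)$ is realized by a law with $\mathbb Ee^{R\|X\|}<\infty$.*

**Remark 4.5 (Related work: false centers).** The coordinate sections of the domain of a potential are centrally symmetric. By Aitchison et al. (1971), a convex body in dimension at least three is an ellipsoid if all its planar sections through some interior point, which is not a center of the body, are centrally symmetric. Ellipsoids correspond to LDA. Missing values involve only finitely many sections, which leaves room for other bodies.

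### 4.4 Strongly log-concave inputs

**Assumption 4 (Strong log-concavity).** The density of $X$ given $Y=-1$ is $e^{-U}$, where $U:\mathbb R^d\to\mathbb R$ and $U-c\|\cdot\|^2$ is convex for some $c>0$.

Let $\beta^\star$ be the slope of the complete pattern. Set $v_S=\beta^\star-\beta_S$, and write $v_{-j}$ for $v_S$ when only coordinate $j$ is missing.

**Theorem 4.6 (Rigidity).** *Suppose that (1) and Assumptions 2 and 4 hold, and that $\beta^\star$ has no zero coordinate. For every $S$ and $x\in\mathbb R^S$, there is a unique $\hat x\in\mathbb R^d$ with*
$$
\hat x_S=x_S,\qquad\langle v_{-j},\hat x\rangle=0\quad\text{for all }j\notin S,\tag{3}
$$
*and it satisfies $\langle\beta_S,x\rangle=\langle\beta^\star,\hat x\rangle$. In particular, the $d^2$ slopes of the patterns with at most one missing entry determine all slopes.*

Each equation in (3) expresses one missing coordinate linearly in terms of the others, so $\hat x$ is a fixed point of imputation by chained linear equations. Under Assumption 4, a correct P-b-P logistic model is thus an impute-then-predict rule, up to its intercepts.

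**Example 4.7.** Let $d=3$ and $\mathbb P(Y=1\mid X_S)=\sigma(|S|\sum_{j\in S}X_j)$. This model is realizable by Theorem 4.2. Here $v_{-1}=(3,1,1)$ and $v_{-2}=(1,3,1)$, so (3) would give $\beta_{\{3\},3}=3/2$ instead of $1$. No strongly log-concave model, and in particular no LDA model, realizes it.

## 5 Conclusion

For generic slopes, a P-b-P logistic model can be exact under MCAR if and only if it has a potential. This condition imposes inequalities on the coefficients, but no equation. Any exact reduction of the number of parameters must therefore come from a further assumption on the inputs, such as strong log-concavity.

Two questions remain open. Resonant slopes are not fully characterized when $d\ge3$. Also, our results concern existence and give no lower bound on sample size, because the constructed classes may be very well separated. It would be useful to know which arrays remain realizable when the Bayes risk is bounded below.

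---

**Notations.** $P_S$ is the orthogonal projection onto $\mathbb R^S$, and $N=|\mathcal S|$. We write $\ell_S(x)=b_S+\langle\beta_S,x\rangle$. A function $\psi$ on $\mathbb R^d$ is *$S$-symmetric* if $\psi(\beta_S-t)=\psi(t)$ for all $t\in\mathbb R^S$.

## A (Characterization) Proofs of Section 3

### A.1 Proof of Lemma 3.3

Call a word *separated* if, between any two occurrences of the same letter, there is a letter of smaller cardinality. In such a word, a letter of minimal cardinality occurs once. It splits the word into two separated words on fewer letters. By induction, separated words have length at most $2^N-1$.

Suppose that there is a walk of length $2^N$. Its word is not separated, so it contains a block $S\,T_1\cdots T_r\,S$ with $|T_i|\ge|S|$ for all $i$. Choose a shortest such block. Then $r\ge1$ because the word is reduced, and no $T_i$ equals $S$.

Let $T$ have minimal cardinality among the $T_i$. It occurs only once among them, since two occurrences would give a shorter block. As $|T|\ge|S|$ and $T\neq S$, there is $j\in T\setminus S$.

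The points of the walk just before $T_1$ and just after $T_r$ both lie in $\mathbb R^S$, so their $j$th coordinates vanish. Hence
$$\sum_{i=1}^r(-1)^i\beta_{T_i,j}=0.$$
The coefficient of $\beta_{T,j}$ is $\pm1$, and all coefficients are at most $2^N$ in absolute value. There are finitely many such equations. ∎

### A.2 Proof of Proposition 3.5

Let $B=\max_S|b_S|$, and let $L\ge2$ be such that $D$ contains no walk of length $L$. By compactness, there is $\rho>0$ such that, for every reduced word $S_1\cdots S_L$ and all $u_i\in D\cap\mathbb R^{S_i}$,
$$
\max_{1\le i<L}\|u_{i+1}-(\beta_{S_i}-u_i)\|\ge\rho.\tag{4}
$$
Fix $\lambda$ so large that
$$
\rho\sqrt\lambda\ge2,\qquad N^L\exp\big(L(B+1)-\lambda\rho^2/4\big)\le\tfrac12.\tag{5}
$$

**Step 1: conjugate functions.** For $z\in\mathbb R^d$, let $F_z(t)=\langle t,z\rangle-\lambda K(t)$ and
$$
V(z)=\max_{t\in D}F_z(t),\qquad V_S(z)=\max_{t\in D\cap\mathbb R^S}F_z(t).
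$$
By upper semicontinuity and strict concavity, the maxima are attained at unique points $\tau(z)$ and $\tau_S(z)$. The functions $V$ and $V_S$ are Lipschitz, $V_S$ depends only on $z_S$, and $V\ge V_S\ge-\lambda K(0)$.

Since $F_z+\lambda\|\cdot\|^2$ is concave,
$$
V(z)-F_z(t)\ge\lambda\|t-\tau(z)\|^2,\qquad t\in D.\tag{6}
$$
For $t\in D\cap\mathbb R^S$, the symmetry of $K$ gives $F_{-z}(\beta_S-t)=F_z(t)-\langle\beta_S,z\rangle$. Therefore
$$
V_S(-z)=V_S(z)-\langle\beta_S,z\rangle,\qquad\tau_S(-z)=\beta_S-\tau_S(z).\tag{7}
$$
Finally, $F_{P_Sz+\zeta}(t)$ is affine in $\zeta\in\mathbb R^{S^c}$, and concave and upper semicontinuous in $t$ on the compact convex set $D$. The minimax theorem of Sion (1958) yields
$$
\inf_{\zeta\in\mathbb R^{S^c}}V(P_Sz+\zeta)=\max_{t\in D}\ \inf_{\zeta\in\mathbb R^{S^c}}F_{P_Sz+\zeta}(t)=V_S(z).\tag{8}
$$

**Step 2: partners.** Given a labeled point $(x,y)$, put $z=-yx$. Fix an enumeration of the rational points of $\mathbb R^{S^c}$, and let $\zeta$ be the first one with
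$$V(-P_Sz+\zeta)<V_S(-z)+\tfrac12.$$
It exists by (8) and is a measurable function of $z$. Let $\xi$ be uniform on a fixed centered ball of $\mathbb R^{S^c}$, small enough that adding $\xi$ changes $V$ by at most $1/2$. For the complete pattern, $\zeta=\xi=0$.

Set $z'=-P_Sz+\zeta+\xi$, $y'=-y$ and $x'=-y'z'$. Then
$$
x'_S=x_S,\qquad V(z')\le V_S(z')+1=V_S(-z)+1.\tag{9}
$$
Let $Q_S$ be the positive kernel that sends $(x,y)$ to $e^{-y\ell_S(x)}$ times the law of $(x',y')$. By Fubini's theorem, $Q_S$ preserves absolute continuity of measures on $\mathbb R^d\times\{-1,1\}$.

Let $\nu_0$ be the law of a standard Gaussian vector with an independent uniform label. For each reduced word $w=S_1\cdots S_r$, including the empty word, define
$$
\nu_w=\nu_0Q_{S_1}\cdots Q_{S_r},\qquad\text{and set}\qquad\nu=\sum_w\nu_w .
$$

**Step 3: the measure $\nu$ is finite.** Consider successive partners $(x_i,y_i)$ along a reduced word. Put $z_i=-y_ix_i$ and
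$$g_i=V(z_{i-1})-V_{S_i}(z_{i-1})\ge0.$$
We have $-y_{i-1}\ell_{S_i}(x_{i-1})\le B+\langle\beta_{S_i},z_{i-1}\rangle$. With (7) and (9), this gives
$$
e^{-y_{i-1}\ell_{S_i}(x_{i-1})}\,e^{V(z_i)}\le e^{B+1-g_i}\,e^{V(z_{i-1})}.\tag{10}
$$

Let $u_i=\tau_{S_i}(z_{i-1})$, so that $\tau_{S_i}(z_i)=\beta_{S_i}-u_i$ by (7). Applying (6) at $z_i$, and using (9) for the second bound,
$$
\|u_{i+1}-\tau(z_i)\|^2\le\frac{g_{i+1}}\lambda,\qquad\|\beta_{S_i}-u_i-\tau(z_i)\|^2\le\frac1\lambda.
$$
By (4), any $L$ consecutive steps include one with $\sqrt{g_i}+1\ge\rho\sqrt\lambda$. For that step, $g_i\ge\lambda\rho^2/4$ by (5).

Now let
$$a_r=\sum_{|w|=r}\int e^{V(-yx)}\,\nu_w(dx,dy).$$
Then $a_0<\infty$ because $V$ is Lipschitz, and $a_{r+1}\le Ne^{B+1}a_r$ by (10). Multiplying (10) over $L$ consecutive steps and using (5) gives $a_{r+L}\le a_r/2$. Hence
$$
\int e^{V(-yx)}\,\nu(dx,dy)=\sum_{r\ge0}a_r<\infty.\tag{11}
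$$
Since $V$ is bounded below, $\nu$ is finite. It is absolutely continuous and $\nu\ge\nu_0$, so its normalization satisfies Assumption 2.

**Step 4: the model holds on each pattern.** Fix $S\in\mathcal S$ and a bounded measurable function $\varphi$. Let
$$
f(x,y)=\varphi(x_S)\big(\mathbf 1_{y=1}-\sigma(\ell_S(x))\big)=\varphi(x_S)\,y\,\sigma(-y\ell_S(x)).
$$
A partner has the same $x_S$ and the opposite label, and $e^{-s}\sigma(s)=\sigma(-s)$. Thus $Q_Sf=-f$.

The reduced words split into pairs $\{w,wS\}$, where $w$ does not end with $S$. For each pair, $\int f\,d(\nu_w+\nu_{wS})=0$. The sum over pairs converges absolutely, so $\int f\,d\nu=0$. As $\varphi$ is arbitrary, the normalization of $\nu$ satisfies (1).

If $K$ is bounded and $D$ contains the centered ball of radius $R$, then $V(z)\ge R\|z\|-\lambda\sup K$. The moment bound follows from (11). ∎

### A.3 Proof of Theorem 3.4

Proposition 3.5 gives $3\Rightarrow2$, and $2\Rightarrow1$ is trivial.

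**$1\Rightarrow3$.** Let $X^-$ and $X^+$ be independent, with the laws of $X$ given $Y=-1$ and $Y=1$. Put $W=X^--X^+$ and $\Lambda(t)=\mathbb Ee^{\langle t,W\rangle}\in(0,\infty]$. By (2), on $\mathbb R^S$ the function $\Lambda$ is a constant multiple of $G_{-1}(t)G_{-1}(\beta_S-t)$. So it is $S$-symmetric.

The function $\Lambda$ is convex, and lower semicontinuous by Fatou's lemma. Since $W$ has full support, compactness of the sphere gives $p>0$ with $\mathbb P(\langle u,W\rangle>1)\ge p$ for all unit vectors $u$. Thus $\Lambda(t)\ge pe^{\|t\|}$. The set $D=\{\Lambda\le2\}$ is therefore compact and convex, contains $0$, and has the required symmetries.

Write $\Lambda$ as the sum of $\mathbb E[e^{\langle t,W\rangle}\mathbf 1_{\|W\|\le1}]$ and a convex function. The Hessian of the first term is at least $e^{-\|t\|}\mathbb E[WW^\top\mathbf 1_{\|W\|\le1}]$, which is uniformly positive definite on $D$. A large multiple of $\Lambda|_D$ is then a potential.

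**$3\Rightarrow4$.** Midpoint convexity of $K-\|\cdot\|^2$ reads
$$
K\Big(\frac{t+t'}2\Big)\le\frac{K(t)+K(t')}2-\frac{\|t-t'\|^2}4.\tag{12}
$$
Hence the compact set $\{(t,a):t\in D,\ 0\le a\le K(0)-K(t)\}$ is stable under both operations. It contains $(0,0)$, so it contains $\Gamma(\beta)$.

**$4\Rightarrow3$.** Let $D$ be the projection of the compact set $\Gamma(\beta)$ onto $\mathbb R^d$, and let $K(t)=-\max\{a:(t,a)\in\Gamma(\beta)\}$. Then $D$ is compact and $K$ is lower semicontinuous. The first operation gives the symmetries. The second gives convexity of $D$ and (12). A lower semicontinuous midpoint-convex function is convex, so $K$ is a potential. ∎

## B (Beyond LDA) Proofs of Section 4

### B.1 Proof of Proposition 4.1

For almost every $x$, the law of $(X_i,X_j,Y)$ given $X_S=x$ satisfies Assumption 2 and is logistic on the three nonempty patterns. After rescaling the two coordinates, its slopes are $(1,1)$, $(1+u,0)$ and $(0,1+v)$, with $u,v\ne-1$.

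By Theorem 3.4, these slopes have a potential $K$. Normalize $K(0)=0$, and set $K=+\infty$ outside $D$. By symmetry, $K$ vanishes at
$$(1+u,0),\qquad(0,1+v),\qquad(-u,1),\qquad(1,-v).$$
By strict convexity, $K(s,0)$ is negative strictly between $0$ and $1+u$, zero at these two points, and positive elsewhere. The same holds for $K(0,s)$ with $1+v$. Since $K(1,0)=K(0,1)$, the numbers $u$ and $v$ are both positive, both zero or both negative.

Suppose $u,v>0$. The open segment from $(-u,1)$ to $(1,-v)$ meets the first axis at $s=(1-uv)/(1+v)$. There $K<0$, so $s>0$ and $uv<1$.

Suppose $u,v<0$. If both lie in $(-1,0)$, then $uv<1$. Otherwise, say $u<-1$. The point $(1,1/|u|)$ lies on the open segment from $0$ to $(-u,1)$. Hence
$$K(0,1-1/|u|)=K(1,1/|u|)<0.$$
As $1-1/|u|>0$, this forces $1-1/|u|<1+v$, that is $uv<1$.

Finally, let $d=2$. LDA slopes are realizable, so they satisfy the condition. Conversely, take $\Sigma=I_2$ if $u=v=0$. If $0<uv<1$, take $\Sigma_{11}=1/|u|$, $\Sigma_{22}=1/|v|$ and $\Sigma_{12}=\operatorname{sign}(u)$. In both cases $\Sigma\succ0$, and $\delta=\Sigma(1,1)^\top$ gives the rescaled slopes. ∎

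### B.2 Proof of Theorem 4.2

By changing the signs of coordinates, assume that all $s_j=1$. Let $O$ be the finite set of alternating sums
$$
o=\beta_{T_1}-\beta_{T_2}+\dots\pm\beta_{T_r},\qquad T_1\supsetneq\dots\supsetneq T_r,\quad r\ge1.
$$
It contains $\beta_\emptyset=0$.

For $j\in T_1$, the coordinate $o_j$ is an alternating sum of strictly decreasing positive numbers, so $0<o_j\le\beta_{T_1,j}$. The other coordinates vanish. Thus $o\in\mathbb R^S$ if and only if $T_1\subset S$. In that case $o\le\beta_S$ coordinatewise. Moreover $\beta_S-o\in O$: add $S$ at the head of the chain if $T_1\ne S$, and remove $T_1$ otherwise, an empty chain giving $0$.

**The potential.** Let $D=\operatorname{conv}(O)$ and
$$
K(t)=-\max\big\{\mathbb E\|\omega-t\|^2:\ \omega\text{ is a random element of }O\text{ with }\mathbb E\omega=t\big\}.
$$
Then $K(t)-\|t\|^2=-\max\mathbb E\|\omega\|^2$ is convex and lower semicontinuous in $t$.

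The points of $O$ have nonnegative coordinates. So if $t\in D\cap\mathbb R^S$, any $\omega$ with mean $t$ lies in $O\cap\mathbb R^S$ almost surely. Then $\beta_S-\omega$ lies in $O$, has mean $\beta_S-t$, and has the same variance. This gives $K(\beta_S-t)\le K(t)$, and equality follows by exchanging the two points. Hence $K$ is a potential. The same argument shows that
$$
0\le t\le\beta_S\quad\text{coordinatewise, for all }t\in D\cap\mathbb R^S.\tag{13}
$$

**The walks.** Consider a walk in $D$, and an index $i$ with $S_{i+1}\not\subset S_i$. The point $t_i$ lies in $\mathbb R^{S_i\cap S_{i+1}}$, and $S_i\cap S_{i+1}\subsetneq S_{i+1}$. By (13) and Assumption 3, $t_{i+1}=\beta_{S_{i+1}}-t_i$ is positive on every coordinate of $S_{i+1}$.

The next letter, if any, must therefore strictly contain $S_{i+1}$, and the argument repeats. The word is thus a strictly decreasing chain followed by a strictly increasing one. Its length is at most $2d+2$, and Proposition 3.5 applies. ∎

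### B.3 Proof of Theorem 4.4

**Step 1: almost all LDA slopes are non-resonant.** Take a linear form $\sum_{T\ni j}n_T\beta_{T,j}$ from Lemma 3.3. On LDA slopes it is a rational function of $(\Sigma,\delta)$, and it suffices to show that this function is not identically zero.

For $\Sigma=I_d-A$ with $A$ small and symmetric, $\beta_{T,j}=\sum_{k\ge0}((A_T)^k\delta_T)_j$. Let $T=\{j_1,\dots,j_r\}$, with $j_1=j$, be maximal for inclusion among the sets with $n_T\ne0$. The monomial
$$A_{j_1j_2}\cdots A_{j_{r-1}j_r}\,\delta_{j_r}$$
appears in $\beta_{T',j}$ if and only if $T'\supset T$. Its coefficient in the linear form is therefore nonzero.

**Step 2: a symmetric function.** Let $\beta^\circ$ be non-resonant LDA slopes, with no walk of length $L$. Put $K^\circ(t)=t^\top\Sigma t-\langle t,\delta\rangle$.

For each reduced word of length $L$, consider the affine map $(u_i)\mapsto(u_{i+1}+u_i-\beta^\circ_{S_i})_{i<L}$ on $\prod_i\mathbb R^{S_i}$. Its image is closed and avoids $0$. So there is $\rho>0$ such that (4) holds for all $u_i\in\mathbb R^{S_i}$, for all slopes $\beta$ with
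$$\varepsilon:=\max_S\|\beta_S-\beta^\circ_S\|\le\rho.$$
In particular, these slopes are non-resonant.

Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi(t)=0$ for $\|t\|\ge\rho$. Define
$$
(E_S\psi)(t)=\chi(t-P_St)\,\psi(\beta_S-P_St),\qquad\psi_S(t)=\tfrac12\big(K^\circ(\beta_S-P_St)-K^\circ(P_St)\big).
$$
The function $K^\circ+\psi_S$ is $S$-symmetric, and so is $\psi+E_S\psi$ for any $\psi$. Set
$$
K=K^\circ+\sum_{r\ge0}\ \sum_{S_0\cdots S_r\text{ reduced}}E_{S_r}\cdots E_{S_1}\psi_{S_0}.
$$

Suppose that a term with $r\ge1$ is nonzero at $t$. The points $u_r=P_{S_r}t$ and $u_{i-1}=P_{S_{i-1}}(\beta_{S_i}-u_i)$ then satisfy $\|u_{i-1}-(\beta_{S_i}-u_i)\|<\rho$ for $2\le i\le r$. By (4), applied to the reversed word, $r<L$. The sum is therefore finite, and $K$ is smooth.

For each $S$, group $K^\circ$ with $\psi_S$, and group each word that does not end with $S$ with its extension by $S$. This shows that $K$ is $S$-symmetric.

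**Step 3: convexity.** Each $\psi_S$ is affine, with coefficients $O(\varepsilon)$. Since $\chi$ and $L$ are fixed, $K\to K^\circ$ in $C^2$ on compact sets as $\varepsilon\to0$.

Choose $c>0$ such that $\{K^\circ\le c/2\}$ contains the centered ball of radius $R$, and let
$$D=\{K^\circ\le3c\}\cap\{K\le c\}.$$
For small $\varepsilon$, we have $\nabla^2K\succeq\Sigma$ and $|K-K^\circ|\le c/2$ on the ellipsoid $\{K^\circ\le3c\}$. So $D$ is compact and convex, and $\{K^\circ\le c/2\}\subset D\subset\{K^\circ\le2c\}$.

For $t\in D\cap\mathbb R^S$ and small $\varepsilon$,
$$K^\circ(\beta_S-t)=K^\circ(t)+2\psi_S(t)\le3c,\qquad K(\beta_S-t)=K(t)\le c.$$
Thus $\beta_S-t\in D$. A multiple of $K|_D$ is a bounded potential, and Proposition 3.5 concludes. ∎

### B.4 Proof of Theorem 4.6

Let $\kappa=\log\Lambda$, with $\Lambda$ as in Section A.3. By (1) on the complete pattern, the law of $X^+$ is an exponential tilt of that of $X^-$. Every such tilt has a density proportional to $e^{-c\|x\|^2}$ times a log-concave function. Its covariance is then at most $(2c)^{-1}I_d$ (Brascamp and Lieb, 1976).

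Hence $\kappa$ is finite, smooth and strictly convex, with a bounded Hessian. By full support, $\kappa(t)/\|t\|\to\infty$ as $\|t\|\to\infty$. Combining the symmetry for $S$ with that for the complete pattern gives
$$
\kappa(t+v_S)=\kappa(t),\qquad t\in\mathbb R^S.\tag{14}
$$

**Step 1: the vectors $v_{-j}$ are linearly independent.** Let $H$ be their span, and let $t$ minimize $\kappa$ on some translate of $H$. The $j$th coordinate of $v_{-j}$ is $\beta_j^\star\ne0$. So $t'=t-(t_j/\beta_j^\star)v_{-j}$ has $j$th coordinate zero, and $\kappa(t')=\kappa(t'+v_{-j})$ by (14).

Since $t$ minimizes a strictly convex function on the line through these two points, $0<t_j/\beta^\star_j<1$. This holds for every $j$. Every translate of $H$ thus meets a fixed bounded box, so $H=\mathbb R^d$.

**Step 2: transversality.** Let $H_S=\operatorname{span}\{v_T:T\supset S\}$. By (14) and the Hessian bound, $\langle\nabla\kappa,v_T\rangle$ is bounded on $\mathbb R^T$, hence on $\mathbb R^S$ when $T\supset S$.

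If $w\in H_S\cap\mathbb R^S$, then $s\mapsto\kappa(sw)$ has a bounded derivative. Superlinear growth forces $w=0$. So $H_S\cap\mathbb R^S=\{0\}$, and $\dim H_S\le d-|S|$.

**Step 3: conclusion.** By Steps 1 and 2, the vectors $v_{-j}$ with $j\notin S$ form a basis of $H_S$, and their restrictions to $S^c$ form a basis of $\mathbb R^{S^c}$. System (3) therefore has a unique solution $\hat x$. Since $v_S\in H_S$, we get $\langle v_S,\hat x\rangle=0$, that is
$$\langle\beta^\star,\hat x\rangle=\langle\beta_S,\hat x\rangle=\langle\beta_S,x\rangle.\qquad∎$$
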